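# Denoising by exponential weights for dependent binary observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies the exponentially weighted aggregate when the observations are binary and dependent. For Markov random fields of bounded degree, we prove that the sharp oracle inequality holds at a dimension-free temperature if and only if the covariance matrix remains bounded under all external fields. For the Ising model on $\mathbb Z^d$, the inequality therefore persists exactly up to the phase transition. We also treat Ising models on dense graphs, with a temperature whose leading term is optimal for the Curie–Weiss model. Without a structural assumption, the covariance condition is shown to be insufficient.

## 1. Introduction

Let $\nu$ be a probability distribution on $\{-1,1\}^n$, and suppose that we observe one vector $Y$ drawn from
$$\nu_h(y)\propto e^{h^\top y}\,\nu(y),$$
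where the external field $h\in\mathbb R^n$ is unknown. We write
$$Y=\theta^*+\xi,\qquad \theta^*=\mathbf E[Y],$$
and wish to recover $\theta^*$. The distribution $\nu$ carries the dependence between the observations. If it has full support, $\theta^*$ ranges over $(-1,1)^n$ as $h$ varies. The uniform $\nu$ gives independent Bernoulli observations with arbitrary means.

Given a prior $\pi_0$ on $\mathbb R^n$ and a temperature $\beta>0$, the exponentially weighted aggregate (EWA) is
$$\hat\theta=\int\theta\,\hat\pi(d\theta),\qquad \hat\pi(d\theta)\propto e^{-\|Y-\theta\|^2/\beta}\,\pi_0(d\theta).$$
The guarantee we are after is the sharp oracle inequality
$$\mathbf E\|\hat\theta-\theta^*\|^2\le \mathcal R_\beta:=\inf_\pi\Big\{\int\|\theta-\theta^*\|^2\,\pi(d\theta)+\beta D_{\rm KL}(\pi\|\pi_0)\Big\}.\tag{1}$$
When $\pi_0$ is uniform on $m$ candidates, it bounds the regret with respect to the best candidate by $\beta\log m$.

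For Gaussian noise, (1) goes back to Leung and Barron (2006). Dalalyan and Tsybakov (2008) treated other independent noises. Dalalyan (2022) obtained (1) for independent Bernoulli observations. In our scaling, his condition is $\beta\ge 8+\frac43\mathcal D_0$, where $\mathcal D_0$ bounds the sup-norm diameter of the support of $\pi_0$.

The main theorem of that paper does not mention independence of the $\xi_i$. Its proof uses a vector $\zeta$ such that $\xi+\zeta$ is distributed as $(1+\alpha)\xi$, with entries that are independent and centered given a sigma-algebra containing $\sigma(\xi)$. For binary data, however, this requirement forces independence. Indeed, it gives
$$(1+\alpha)^{|A|}\,\mathbf E\prod_{i\in A}\xi_i=\mathbf E\prod_{i\in A}(\xi_i+\zeta_i)=\mathbf E\prod_{i\in A}\xi_i,$$
so that these moments vanish for all nonempty $A$. One is led to ask whether independence is needed by the estimator or only by the proof: *how much dependence between binary observations does (1) tolerate?*

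The results we know of do not answer this question. Correlated Gaussian noise is covered by Dalalyan and Salmon (2012). Dalalyan (2020) allows noise that is invariant under sign changes of blocks, as well as certain linear images of independent noise. Montuelle and Le Pennec (2014) allow dependent sub-Gaussian noise, but their deviation bounds for penalized weights are not of the form (1). The optimality theorem of Høgsgaard, Rebeschini and Wegel (2026) concerns i.i.d. samples. To our knowledge, (1) was not available at a dimension-free temperature even for the Ising model with weak interactions. The purpose of this note is to give a necessary and sufficient condition for Markov random fields of bounded degree.

**Notation.** For a matrix, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_1$ the nuclear norm. We set $\mathrm{Cov}(U,W)=\mathbf E[(U-\mathbf EU)W^\top]$ and $\mathrm{Cov}(U)=\mathrm{Cov}(U,U)$, and $\mathrm{Var}(U)$ is the trace of $\mathrm{Cov}(U)$. For $A\subset\{1,\dots,n\}$, the vector $y_A$ agrees with $y$ on $A$ and vanishes elsewhere. Thus $y^A=y-2y_A$ is $y$ with its signs flipped on $A$. Throughout, $0<\mathcal D_0<\infty$ and the support of $\pi_0$ has sup-norm diameter at most $\mathcal D_0$.

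## 2. Main results

We state three theorems here and prove them in Sections 4 and 5. Dependence will be measured by the *susceptibility*
$$\chi(\nu)=\sup_{h\in\mathbb R^n}\|\mathrm{Cov}_{\nu_h}(Y)\|.$$
A bound on $\chi(\nu)$ is what Eldan and Shamir (2022) call semi-log-concavity. Since the covariance is the Hessian of the log-Laplace transform, the noise satisfies
$$\mathbf E\,e^{u^\top\xi}\le e^{\chi(\nu)\|u\|^2/2},\qquad u\in\mathbb R^n.\tag{2}$$

We call $\nu$ a *Markov field of degree $\Delta\ge1$* if $\nu(y)=\prod_Q\psi_Q(y_Q)$, where $Q$ runs over the cliques of a graph on $\{1,\dots,n\}$ with degrees at most $\Delta$. The functions $\psi_Q\ge0$ are arbitrary and may vanish.

**Theorem 1.** *Let $\nu$ be a Markov field of degree $\Delta$ and let $\chi=\chi(\nu)$. For every $h$ and every $\beta\ge10\mathcal D_0$,*
$$\mathbf E\|\hat\theta-\theta^*\|^2\le\mathcal R_\beta+\Big(\frac{4(25\Delta)^{2\chi}}{\beta}-1\Big)\mathbf E[\mathrm{Var}_{\hat\pi}(\theta)].$$
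*Hence (1) holds whenever $\beta\ge\max\{4(25\Delta)^{2\chi},\,10\mathcal D_0\}$.*

For pairwise interactions, we can dispense with the degree. The Ising model with symmetric interaction matrix $J$ is $\nu^J(y)\propto\exp(y^\top Jy/2)$. Adding a multiple of the identity to $J$ leaves it unchanged, so we take $J$ positive semidefinite.

**Theorem 2.** *Let $\nu=\nu^J$ with $J\succeq0$, and set*
$$\kappa=\exp\Big(\|J\|\int_0^1\chi(\nu^{tJ})\,dt\Big).$$
*For every $h$ and every $\beta>2\mathcal D_0$,*
$$\mathbf E\|\hat\theta-\theta^*\|^2\le\mathcal R_\beta+\Big(\frac{4\kappa}{\beta-2\mathcal D_0}-1\Big)\mathbf E[\mathrm{Var}_{\hat\pi}(\theta)].$$
*Hence (1) holds whenever $\beta\ge4\kappa+2\mathcal D_0$. If $\|J\|<1$, then $\kappa\le1/(1-\|J\|)$.*

To state the converse results, fix $\mathcal D_0$. Call $\beta$ *admissible* for $\nu$ if (1) holds for all $h$ and all priors of diameter at most $\mathcal D_0$. Let $\beta^*(\nu)$ be the infimum of the admissible temperatures.

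**Theorem 3.**

*(a) Every $\nu$ satisfies $\beta^*(\nu)\ge2^{-20}\min\{\chi(\nu),\,\mathcal D_0\sqrt{\chi(\nu)}\}$.*

*(b) If $n^{-1/2}\sum_i\xi_i$ converges in law to $\mathcal N(0,\sigma^2)$ under a sequence of distributions $\nu$, then $\liminf\beta^*(\nu)\ge4\sigma^2$.*

*(c) There is a sequence of Markov fields of degree 3 along which $\chi(\nu)\to\infty$ and $\beta^*(\nu)\ge\mathcal D_0\,2^{\chi(\nu)^{1/3}/6}$.*

*(d) There is a sequence of exchangeable distributions along which $\chi(\nu)$ is bounded and $\beta^*(\nu)\to\infty$.*

Three comments are in order. First, Theorem 1 and part (a) give the announced characterization: **a family of Markov fields of bounded degree has a common admissible temperature if and only if its susceptibilities are bounded.** Part (d) shows that this is false without the restriction on the degree. The estimator itself does not use $\nu$ or the graph. Only upper bounds on $\chi$ and $\Delta$ are needed to choose $\beta$.

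Second, for Gaussian noise the temperature $4\|\mathrm{Cov}(\xi)\|$ suffices, so the exponential in Theorem 1 may look like an artifact. Part (c) shows that no polynomial in $\chi$ can replace it. We do not know the exact growth between $\exp(c\chi^{1/3})$ and $\exp(C\chi)$. The phenomenon is specific to the EWA: under (2), the $Q$-aggregate of Dai, Rigollet and Zhang (2012) has regret $O(\chi\log m)$.

Finally, the proofs borrow from the study of Glauber dynamics. We use the stochastic localization of Eldan (2013), as adapted to spin systems by Eldan, Koehler and Zeitouni (2022) and Chen and Eldan (2022). The constant $\kappa$ appears in that literature in entropy inequalities. The reduction to small connected components is in the spirit of Chen, Liu and Vigoda (2021). The new point is that the *nuclear norm* of $\mathrm{Cov}(Y,\hat\theta)$ can be propagated along the localization, and can be bounded at its end by the posterior variance.

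## 3. Instantiation to some well-known dependence structures

We now evaluate $\chi$ or $\kappa$ in four classical models.

### 3.1 Ferromagnetic Ising model

Let $\nu(y)\propto\exp(\sum_{i<j}b_{ij}y_iy_j)$ with all $b_{ij}\ge0$. The FKG inequality and Corollary 1.3 of Ding, Song and Sun (2023) give
$$0\le\mathrm{Cov}_{\nu_h}(Y_i,Y_j)\le\mathbf E_\nu[Y_iY_j]\qquad\text{for every }h.$$
Consequently,
$$\chi(\nu)=\|\mathbf E_\nu[YY^\top]\|.\tag{3}$$
Bauerschmidt and Dagallier (2024) used this fact to prove log-Sobolev inequalities.

Consider the nearest-neighbor model with coupling $b\ge0$ on a box of $\mathbb Z^d$, $d\ge2$, with free boundary conditions. By Griffiths' inequality, $\mathbf E_\nu[Y_iY_j]$ increases with the box to a limit $G_b(i-j)$. The supremum of (3) over all boxes is $\sum_xG_b(x)$: row sums give the upper bound, and the constant vector gives the lower bound. This series is finite if and only if $b$ is smaller than the critical coupling $b_c(d)$ (Simon, 1980; Aizenman, Barsky and Fernández, 1987).

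**Corollary 1.** *For the ferromagnetic Ising model on $\mathbb Z^d$, some temperature is admissible for all boxes if and only if $b<b_c(d)$.*

### 3.2 Mean-field models and spin glasses

The Curie–Weiss model corresponds to $J=(b/n)\mathbf 1\mathbf 1^\top$, for which $\|J\|=b$. When $b<1$, the variable $n^{-1/2}\sum_iY_i$ converges in law to $\mathcal N(0,1/(1-b))$ (Ellis and Newman, 1978). Theorems 2 and 3(b) then yield the following.

**Corollary 2.** *Let $0\le b<1$. If $0\preceq J\preceq b\,\mathbf I$, every*
$$\beta\ge\frac4{1-b}+2\mathcal D_0$$
*is admissible for $\nu^J$. No $\beta<4/(1-b)$ is admissible for all such $J$ in all dimensions.*

For $b=0$ and priors on $[-1,1]^n$, the condition reads $\beta\ge8$. On the $\{0,1\}$ scale this is $\beta\ge2$, compared with $8/3$ in Dalalyan (2022).

The signs of the interactions play no role in Corollary 2. For Sherrington–Kirkpatrick couplings $\mathcal N(0,g^2/n)$, the width of the spectrum tends to $4g$. Thus, for $0\le g<1/4$, every $\beta>4/(1-4g)+2\mathcal D_0$ is admissible with probability tending to one.

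### 3.3 Markov chains

Let $Y$ be a binary Markov chain, possibly inhomogeneous, with initial and transition probabilities in $[\varepsilon,1-\varepsilon]$. Its law is of the form $\nu_h$, with $\nu(y)\propto\exp(\sum_ib_iy_iy_{i+1})$, and $b=\max_i|b_i|$ satisfies $e^{2b}\le1/\varepsilon$. We can write $\nu=\nu^J$ with $0\preceq J\preceq4b\,\mathbf I$.

Changing the signs of some coordinates makes all the $b_i$ nonnegative and preserves the susceptibility. The correlations under $\nu^{tJ}$ are then at most $(\tanh tb)^{|i-j|}$. By (3), $\chi(\nu^{tJ})\le e^{2tb}$, so that $\kappa\le e^{2/\varepsilon}$.

**Corollary 3.** *For such a chain, (1) holds whenever $\beta\ge4e^{2/\varepsilon}+2\mathcal D_0$.*

### 3.4 Interactions of higher order

Let $\nu(y)\propto\exp(\sum_Qc_Q\prod_{i\in Q}y_i)$, where $Q$ runs over the cliques of a graph of degree at most $\Delta$. Put $R_{ij}=\sum_{Q\ni i,j}|c_Q|$ for $i\ne j$, and $R_{ii}=0$. Whatever the external field, flipping $y_j$ moves the conditional law of $Y_i$ by at most $R_{ij}$ in total variation. If the row sums of $R$ are smaller than one, the covariance estimate of Föllmer (1982) gives $|\mathrm{Cov}_{\nu_h}(Y_i,Y_j)|\le[(\mathbf I-R)^{-1}]_{ij}$.

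**Corollary 4.** *If the row sums of $R$ are at most $\rho<1$, every $\beta\ge\max\{4(25\Delta)^{2/(1-\rho)},\,10\mathcal D_0\}$ is admissible.*

## 4. Proof of Theorems 1 and 2

Fix $h$, and write $\mu=\nu_h$ and $\lambda=4\mathcal D_0/\beta$. Let $\hat\pi_y$ be the posterior for the data $y$, and set
$$F(y)=\int\theta\,\hat\pi_y(d\theta),\qquad v_i(y)=\mathrm{Var}_{\hat\pi_y}(\theta_i),\qquad V(y)=\sum_iv_i(y).$$

We begin as in Dalalyan (2022). The Donsker–Varadhan formula and the nonnegativity of $D_{\rm KL}(\hat\pi\|\pi_0)$ give, for every $\pi$,
$$\|Y-\hat\theta\|^2+V(Y)=\int\|Y-\theta\|^2\,\hat\pi(d\theta)\le\int\|Y-\theta\|^2\,\pi(d\theta)+\beta D_{\rm KL}(\pi\|\pi_0).$$
Expand the squares around $\theta^*$ and take expectations. Since $\mathbf E[\xi^\top\hat\theta]$ is the trace of $\mathrm{Cov}(Y,F(Y))$, we obtain
$$\mathbf E\|\hat\theta-\theta^*\|^2\le\mathcal R_\beta+2\|\mathrm{Cov}(Y,F(Y))\|_1-\mathbf E\,V(Y).\tag{4}$$
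It remains to bound the nuclear norm by a multiple of $\mathbf E\,V(Y)$.

### 4.1 Two lemmas

Let $\varphi(x)=(e^x-1)/x$. Comparing power series shows that $\varphi(x)\le e^x$ for $x>0$, and that $\varphi(x)\le1/(1-x/2)$ for $0<x<2$.

**Lemma 1.** *For all $y$, $A$ and $i$, we have $v_i(y)\le e^{\lambda|A|}v_i(y^A)$. Moreover, for every family $\mathcal C$ of disjoint nonempty sets and all real numbers $c_A$,*
$$\Big\|\sum_{A\in\mathcal C}c_A\,y_A\big(F(y)-F(y^A)\big)^\top\Big\|_1\le\frac4\beta\,V(y)^{1/2}\Big(\sum_{A\in\mathcal C}c_A^2\,|A|^2\varphi(\lambda|A|)^2\sum_{i\in A}v_i(y)\Big)^{1/2}.$$

*Proof.* In this proof, all expectations refer to $\theta\sim\hat\pi_y$. The variable
$$X_A=-\frac4\beta\,y_A^\top(\theta-F(y))$$
is centered and lies in an interval of length $\lambda|A|$. The density of $\hat\pi_{y^A}$ with respect to $\hat\pi_y$ is $r_A=e^{X_A}/\mathbf Ee^{X_A}$, which is at least $e^{-\lambda|A|}$. The first claim follows, because $v_i(y^A)=\min_c\mathbf E[r_A(\theta_i-c)^2]$.

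Since $\mathbf Ee^{X_A}\ge1$ and $|X_A|\le\lambda|A|$,
$$\mathrm{Var}(r_A)\le\mathbf E(e^{X_A}-1)^2\le\varphi(\lambda|A|)^2\,\mathbf EX_A^2\le\frac{16}{\beta^2}\,\varphi(\lambda|A|)^2\,|A|\sum_{i\in A}v_i(y).$$
Next, $F(y^A)-F(y)=\mathbf E[(r_A-1)(\theta-F(y))]$. The matrix in the statement is therefore
$$-\mathbf E[U(\theta-F(y))^\top],\qquad U=\sum_{A\in\mathcal C}c_A(r_A-1)\,y_A.$$
Its nuclear norm is at most $\mathbf E[\|U\|\,\|\theta-F(y)\|]\le(\mathbf E\|U\|^2)^{1/2}V(y)^{1/2}$. As the sets are disjoint, $\mathbf E\|U\|^2=\sum_Ac_A^2|A|\,\mathrm{Var}(r_A)$. ∎

Now let $J\succeq0$ be any matrix and let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $Y$. Put $Z_t=tJ^{1/2}Y+B_t$ and $\mathcal F_t=\sigma(Z_s:s\le t)$. By Bayes' formula, the conditional law of $Y$ given $\mathcal F_t$ is
$$\mu_t(y)\propto\mu(y)\exp\big(y^\top J^{1/2}Z_t-t\,y^\top Jy/2\big).\tag{5}$$

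**Lemma 2.** *Assume that $\|\mathrm{Cov}_{\mu_t}(Y)\|\le\gamma(t)$ almost surely for $t\in[0,1]$, where $\gamma$ is deterministic, bounded and measurable. Then every $H:\{-1,1\}^n\to\mathbb R^n$ satisfies*
$$\|\mathrm{Cov}_\mu(Y,H(Y))\|_1\le\exp\Big(\|J\|\int_0^1\gamma(t)\,dt\Big)\,\mathbf E\|\mathrm{Cov}_{\mu_1}(Y,H(Y))\|_1.$$
*The same holds with the spectral norm in place of the nuclear norm.*

*Proof.* Let $m_t$ and $f_t$ be the means of $Y$ and $H(Y)$ under $\mu_t$. Set $\Sigma_t=\mathrm{Cov}_{\mu_t}(Y)$ and $K_t=\mathrm{Cov}_{\mu_t}(Y,H(Y))$. The innovation process $W_t=Z_t-\int_0^tJ^{1/2}m_s\,ds$ is an $\mathcal F_t$-Brownian motion, and Itô's formula applied to (5) gives
$$d\mu_t(y)=\mu_t(y)\,(y-m_t)^\top J^{1/2}\,dW_t.$$
Hence $dm_t=\Sigma_tJ^{1/2}dW_t$ and $df_t=K_t^\top J^{1/2}dW_t$, so the drift of $m_tf_t^\top$ is $\Sigma_tJK_t$. The process $K_t+m_tf_t^\top=\mathbf E[YH(Y)^\top|\mathcal F_t]$ is a martingale, and all these processes are bounded. Therefore
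$$K_s=\mathbf E\Big[K_1+\int_s^1\Sigma_tJK_t\,dt\,\Big|\,\mathcal F_s\Big].$$
(For $H(y)=y$, this is the trickle-down equation of Anari, Koehler and Vuong, 2024.) It follows that
$$\mathbf E\|K_s\|_1\le\mathbf E\|K_1\|_1+\|J\|\int_s^1\gamma(t)\,\mathbf E\|K_t\|_1\,dt,$$
and Gronwall's lemma gives the claim. The argument for the spectral norm is identical. ∎

### 4.2 Proof of Theorem 2

Take for $J$ the interaction matrix. By (5), $\mu_t$ is $\nu^{(1-t)J}$ with a random external field, so Lemma 2 applies with $\gamma(t)=\chi(\nu^{(1-t)J})$. This function is lower semicontinuous and at most $n$.

The measure $\mu_1$ is a product measure. Let $m_i$ be its marginal means. Since $F$ is affine in each binary variable separately,
$$\mathrm{Cov}_{\mu_1}(Y,F(Y))=\mathbf E_{\mu_1}\sum_i\frac{1-m_i^2}2\,Y_{\{i\}}\big(F(Y)-F(Y^{\{i\}})\big)^\top.$$
By Lemma 1, this matrix has nuclear norm at most $(2/\beta)\varphi(\lambda)\,\mathbf E_{\mu_1}V$. Lemma 2 then gives
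$$\|\mathrm{Cov}_\mu(Y,F(Y))\|_1\le\frac{2\kappa\,\varphi(\lambda)}\beta\,\mathbf E\,V(Y)\le\frac{2\kappa}{\beta-2\mathcal D_0}\,\mathbf E\,V(Y).$$
Inserting this in (4) proves the risk bound.

The bound on $\kappa$ is known from the works cited in Section 2, and we include its short proof. Put $k(s)=\exp(\|J\|\int_0^s\chi(\nu^{tJ})\,dt)$. Apply Lemma 2 in the spectral norm to the interaction matrix $sJ$, with $H(y)=y$ and an arbitrary field. The covariance of a product measure has norm at most one, so $\chi(\nu^{sJ})\le k(s)$. Thus $k'\le\|J\|k^2$ almost everywhere, and $1/\kappa=1/k(1)\ge1-\|J\|$. ∎

### 4.3 Proof of Theorem 1

This time take $J=T\,\mathbf I$ with $T=2\log(25\Delta)$. The quadratic term in (5) is constant on $\{-1,1\}^n$, so each $\mu_t$ is $\nu$ with a random external field. Lemma 2 gives
$$\|\mathrm{Cov}_\mu(Y,F(Y))\|_1\le(25\Delta)^{2\chi}\,\mathbf E\|K_1\|_1,\qquad K_1=\mathrm{Cov}_{\mu_1}(Y,F(Y)).\tag{6}$$
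The measure $\mu_1$ need not be a product. We show instead that two samples from it differ only on small clusters.

*Swapping clusters.* Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal F_1$. Let $\mathcal C$ be the family of connected components of $\{i:Y_i\ne Y_i'\}$. A connected set $A$ belongs to $\mathcal C$ exactly when $Y'=-Y$ on $A$ and $Y'=Y$ on the outer boundary $\partial A$.

The map $(y,y')\mapsto(y^A,y'^A)$ is an involution of this event, and it preserves $\mu_1(y)\mu_1(y')$. Indeed, a clique that meets $A$ is contained in $A\cup\partial A$, where the map exchanges $y$ and $y'$. The other cliques are unaffected. This is the swapping argument of van den Berg (1993). Since $Y-Y'=2\sum_{A\in\mathcal C}Y_A$, applying it to each $A$ gives
$$K_1=\mathbf E\big[(Y-Y')F(Y)^\top\,\big|\,\mathcal F_1\big]=\mathbf E\Big[\sum_{A\in\mathcal C}Y_A\big(F(Y)-F(Y^A)\big)^\top\,\Big|\,\mathcal F_1\Big].$$
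By Lemma 1 and the Cauchy–Schwarz inequality,
$$\mathbf E\|K_1\|_1\le\frac4\beta\,(\mathbf E\,V(Y))^{1/2}\Big(\sum_i\sum_{A\ni i}|A|^2e^{2\lambda|A|}\,\mathbf E[v_i(Y)\mathbf 1_{A\in\mathcal C}]\Big)^{1/2},\tag{7}$$
where $A$ runs over connected sets.

*The cost of a cluster.* Fix a connected set $A$ and put
$$p(y)=\mu_1\{y':\ y'=-y\text{ on }A,\ y'=y\text{ on }\partial A\}.$$
The involution shows that $\mu_1(y)p(y)=\mu_1(y^A)p(y^A)$. The events defining $p(y)$ and $p(y^A)$ are disjoint, so $p(y)p(y^A)\le1/4$. Hence
$$\mathbf P(Y=y,\,A\in\mathcal C\mid\mathcal F_1)=\mu_1(y)p(y)\le\tfrac12\sqrt{\mu_1(y)\mu_1(y^A)}.$$
Let $\phi$ be the standard Gaussian density on $\mathbb R^n$. At $Z_1=z$, the product of $\mu_1(y)$ and the density of $Z_1$ equals $\mu(y)\phi(z-\sqrt T\,y)$. Moreover,
$$\int\sqrt{\phi(z-\sqrt T\,y)\,\phi(z-\sqrt T\,y^A)}\;dz=e^{-T\|y-y^A\|^2/8}=e^{-T|A|/2}.$$
Taking expectations, we get
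$$\mathbf P(Y=y,\,A\in\mathcal C)\le\tfrac12(25\Delta)^{-|A|}\sqrt{\mu(y)\mu(y^A)}.$$
Lemma 1 implies $v_i(y)\le e^{\lambda|A|/2}\sqrt{v_i(y)v_i(y^A)}$. Multiply these two bounds, sum over $y$ and use the Cauchy–Schwarz inequality. This yields
$$\mathbf E[v_i(Y)\mathbf 1_{A\in\mathcal C}]\le\tfrac12\,e^{\lambda|A|/2}\,(25\Delta)^{-|A|}\,\mathbf E\,v_i(Y).\tag{8}$$

*Summation.* At most $\binom{\Delta(k-1)}{k-1}\le(e\Delta)^{k-1}$ connected sets of size $k$ contain a given vertex. To see this, encode a breadth-first spanning tree by marking its $k-1$ edges among those issued from its first $k-1$ vertices.

Since $\beta\ge10\mathcal D_0$, we have $5\lambda/2\le1$. By (8), the double sum in (7) is at most $\mathbf E\,V(Y)$ times
$$\frac1{2e\Delta}\sum_{k\ge1}k^2\Big(\frac{e^2}{25}\Big)^k\le\frac1{2e}\cdot\frac{0.3\times1.3}{0.7^3}<\frac14.$$
Thus $\mathbf E\|K_1\|_1\le(2/\beta)\,\mathbf E\,V(Y)$. Together with (6) and (4), this proves the theorem. ∎

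## 5. Proof of Theorem 3

All four claims use priors with two atoms, as does the low-temperature lower bound of Lecué and Mendelson (2013). Take $s\ge0$ and $u\ne0$ with $\|u\|_\infty\le\mathcal D_0/2$. Let $\pi_0$ be uniform on the two points
$$\theta_\pm=\theta^*+\big(s/\|u\|^2\pm1\big)u.$$
With $S=u^\top\xi$, the posterior weight of $\theta_+$ is $w=1/(1+e^{-4(S-s)/\beta})$. Expanding the squares gives
$$\|\hat\theta-\theta^*\|^2-\|\theta_--\theta^*\|^2=4sw-4\|u\|^2w(1-w).$$
Every admissible $\beta$ therefore satisfies
$$4s\,\mathbf E[w]\le4\|u\|^2\,\mathbf E[w(1-w)]+\beta\log2.\tag{9}$$
We will use the bounds $\mathbf E[w]\ge\frac12\mathbf P(S\ge s)$ and $w(1-w)\le\min\{\frac14,\,e^{-4|S-s|/\beta}\}$.

### 5.1 Proof of (a)

We may assume that $\chi=\chi(\nu)>0$. Choose $h$ and a unit vector $a$ with $\mathrm{Var}_{\nu_h}(a^\top Y)\ge\chi/2$. Let $u=\delta a$, where $\delta=\min\{\mathcal D_0/2,\,2^{-10}\sqrt\chi\}$.

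The tail bound implied by (2) gives $\mathbf ES^4\le16\delta^4\chi^2$. By the Paley–Zygmund inequality, $\mathbf P(|S|\ge s)\ge2^{-8}$ for $s=\delta\sqrt\chi/2$. Replacing $a$ by $-a$ if necessary, we have $\mathbf P(S\ge s)\ge2^{-9}$. Then (9) gives $2^{-9}\delta\sqrt\chi\le\delta^2+\beta$. Hence $\beta\ge2^{-10}\delta\sqrt\chi$, which implies the claim. ∎

In the remaining three proofs, $\delta=\mathcal D_0/2$, and (9) is applied with $h=0$.

### 5.2 Proof of (b)

Assume that $\sigma>0$ and that, along a subsequence, admissible temperatures $\beta_n$ converge to a finite $\beta$. Take $u=\delta\mathbf 1$ and $s=x\|u\|$. Let $\Lambda$ be an independent standard logistic variable, and let $p_n$ be the density of $\tilde S=(S+\beta_n\Lambda/4)/\|u\|$. Then
$$\mathbf E[w]=\mathbf P(\tilde S>x),\qquad p_n(x)=\frac{4\|u\|}{\beta_n}\,\mathbf E[w(1-w)].$$
Inequality (9) becomes
$$4x\,\mathbf P(\tilde S>x)\le\beta_n\,p_n(x)+\beta_n\log 2/\|u\|,\qquad x\ge0.$$
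The variable $\tilde S$ converges in law to $G\sim\mathcal N(0,\sigma^2)$. Integrate over a bounded interval, pass to the limit, and shrink the interval to a point. This gives $4x\,\mathbf P(G>x)\le\beta\,p_G(x)$ for all $x>0$, where $p_G$ is the density of $G$. Letting $x\to\infty$ yields $\beta\ge4\sigma^2$. ∎

### 5.3 Proof of (c)

Let $\ell$ be a large power of two, and define $k$ by $2^k=N:=8\ell^2$. We define $\nu$ on the vertices of the complete binary tree of depth $k+\ell$. The root carries a uniform sign, which is copied exactly down to generation $k$. In each of the next $\ell$ generations, every vertex independently copies its parent with probability $(1+2^{-1/2})/2$, and takes the opposite sign otherwise.

This is a Markov field of degree 3 with mean zero. It is a limit of ferromagnetic Ising models, so (3) applies to it.

*The susceptibility.* Let $Y^{(r)}$ be the vector of spins in generation $k+r$. Then $\|\mathrm{Cov}(Y^{(0)})\|=N$. Given $Y^{(r)}$, the mean of $Y^{(r+1)}$ is the image of $Y^{(r)}$ under a linear isometry, and its covariance is $\mathbf I/2$. Hence $\|\mathrm{Cov}(Y^{(r)})\|\le N+r$. The generations before $k$ contain fewer than $N$ vertices in total. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so
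$$N\le\chi(\nu)\le(\ell+2)(N+\ell)\le27\ell^3.$$

*The temperature.* The sequence $M_r=2^{-r/2}\mathbf 1^\top Y^{(r)}$ is a martingale with $M_0=\pm N$. Its $r$-th increment is a sum of $N2^r$ conditionally independent centered terms, each lying in an interval of length $2\cdot2^{-r/2}$. By Hoeffding's lemma,
$$\mathbf P(|M_\ell|<N/2)\le2e^{-N/(8\ell)}=2e^{-\ell}.$$
Let $u$ be $\delta$ times the indicator of the leaves, so that $\|u\|^2=\delta^2N2^\ell$ and $S=\delta2^{\ell/2}M_\ell$. Take $s=\delta N2^{\ell/2}/4$. Then $|S|\ge2s$ with probability at least $1-2e^{-\ell}$, and by symmetry $\mathbf E[w]\ge1/8$.

Suppose that $\beta\le\mathcal D_02^{\ell/2}$. Then $4s/\beta\ge N/2\ge\ell$, so $\mathbf E[w(1-w)]\le2e^{-\ell}$. Inequality (9) would imply
$$\delta\,\ell^2\,2^{\ell/2}\le8\delta^2N(2/e)^\ell+\mathcal D_02^{\ell/2},$$
which is false for large $\ell$. Thus $\beta^*(\nu)\ge\mathcal D_02^{\ell/2}\ge\mathcal D_02^{\chi(\nu)^{1/3}/6}$. ∎

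### 5.4 Proof of (d)

Fix an integer $R\ge1$. For an integer $L\ge4$, set $n=L^{2R+2}$ and $M=\sum_iy_i$. Define
$$\nu(y)\propto f(M),\qquad f=\prod_{r=1}^Rf_r,\qquad f_r(x)=1-\tfrac12\cos(x/L^r).$$
Note that $\frac12\le f_r\le\frac32$ and $|(\log f_r)'|\le L^{-r}$. We prove that
$$\limsup_{L\to\infty}\chi(\nu)\le C,\qquad\liminf_{L\to\infty}\beta^*(\nu)\ge c\,2^R-2\mathcal D_0,\tag{10}$$
where $C,c>0$ are universal. The claim follows by choosing a large enough $L$ for each $R$. The idea is that under any given field at most one factor $f_r$ affects the variance, whereas all the factors reach their minimum at a common point.

*The susceptibility.* Fix $h$ and a unit vector $a$. Let $\mathbb E$ be the expectation under the product measure proportional to $e^{h^\top y}$, and let $\sigma_j^2$ be the variance of $Y_j$ under this measure. Put $X=a^\top(Y-\mathbb EY)$ and $\tau^2=\max\{1,\sum_j\sigma_j^2\}$. Then
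$$\mathrm{Var}_{\nu_h}(a^\top Y)\le\frac{\mathbb E[f(M)X^2]}{\mathbb E[f(M)]}.$$
Call an index $r$ *fine* if $L^{r+1/2}\le\tau$, and let $g$ be the product of the $f_r$ over the other indices.

We first bound the ratio with $g$ in place of $f$. The first factor of $g$, if there is one, varies by a ratio of at most 3. The logarithm of the product of the remaining factors is $(1/\tau)$-Lipschitz. Writing $\bar M=M-\mathbb EM$, we obtain
$$\frac{\mathbb E[g(M)X^2]}{\mathbb E[g(M)]}\le9\,\frac{\mathbb E[X^2e^{|\bar M|/\tau}]}{\mathbb E[e^{-|\bar M|/\tau}]}\le9e\,\big(\mathbb EX^4\;\mathbb Ee^{2|\bar M|/\tau}\big)^{1/2}\le C.$$
Here $\mathbb EX^4\le7$, and $\mathbb Ee^{2|\bar M|/\tau}\le2e^{16}$ because $e^x\le1+x+4x^2$ for $|x|\le4$.

Next, $f-g$ is a sum of at most $3^R$ terms $c_\omega e^{\mathrm i\omega x}$ with $|c_\omega|\le1$. Each frequency has the form $\omega=\sum_r\epsilon_rL^{-r}$ with $\epsilon_r\in\{0,\pm1\}$, and the first index $r$ with $\epsilon_r\ne0$ is fine. For this index, $\frac23L^{-r}\le|\omega|\le\frac13$. It follows that $z:=\tau^2\sin^2\omega\ge L/4$. Whenever such a term exists, we also have $\tau^2=\sum_j\sigma_j^2$. A direct computation gives
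$$|\mathbb Ee^{\mathrm i\omega Y_j}|^2=1-\sigma_j^2\sin^2\omega,\qquad\big|\mathbb E[(Y_j-\mathbb EY_j)e^{\mathrm i\omega Y_j}]\big|=\sigma_j^2|\sin\omega|.$$
The product of $|\mathbb Ee^{\mathrm i\omega Y_j}|$ over all but at most two indices is thus at most $e^{1-z/2}$. Expanding $X^2$ and using $\sum_j|a_j|\sigma_j^2\le\tau$, we find
$$\max\big\{|\mathbb Ee^{\mathrm i\omega M}|,\ |\mathbb E[X^2e^{\mathrm i\omega M}]|\big\}\le(1+z)\,e^{1-z/2}.$$
Hence $\mathbb E[(f-g)(M)]$ and $\mathbb E[(f-g)(M)X^2]$ tend to zero as $L\to\infty$, uniformly in $h$ and $a$. Since $g\ge2^{-R}$, the first part of (10) follows.

*The temperature.* Now let $h=0$, so that $\mathbb E$ refers to the uniform distribution. Since $f$ is even, $\theta^*=0$. The constant term of $f$ is 1, and its other frequencies satisfy $\sqrt n\,|\omega|\ge L/2$ and $|\omega|\le1/3$. For each real $t$, as $L\to\infty$,
$$\mathbb E\big[f(M)e^{\mathrm itM/\sqrt n}\big]=\sum_\omega c_\omega\cos^n(\omega+t/\sqrt n)\longrightarrow e^{-t^2/2}.$$
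So $\mathbb Ef(M)\to1$, and $M/\sqrt n$ is asymptotically standard Gaussian under $\nu$.

Take $u=\delta\mathbf 1$ and $s=\delta x_0$, where $x_0=2\pi\sqrt n=2\pi L^{R+1}$. Then
$$\liminf\mathbf E[w]\ge c_1:=\tfrac12\,\mathbf P(\mathcal N(0,1)>2\pi).$$
Every $f_r$ equals $1/2$ at $x_0$, so $f(x)\le2^{-R}e^{2|x-x_0|/L}$. Under the uniform distribution, each value of $M$ has probability at most $n^{-1/2}$.

Suppose that, for a fixed $\bar\beta$, some $\beta\le\bar\beta$ is admissible for infinitely many $L$. For those $L$ with $L\ge\bar\beta/\delta$,
$$\mathbf E[w(1-w)]\le\frac{2^{-R}}{\sqrt n\;\mathbb Ef(M)}\sum_{x\in n+2\mathbb Z}e^{-2\delta|x-x_0|/\bar\beta}\le\frac{2^{-R}}{\sqrt n\;\mathbb Ef(M)}\Big(2+\frac{\bar\beta}{2\delta}\Big).$$
Divide (9) by $\delta\sqrt n$ and let $L\to\infty$. We obtain $8\pi c_1\le2^{-R}(8\delta+2\bar\beta)$, that is, $\bar\beta\ge4\pi c_12^R-2\mathcal D_0$. This is the second part of (10). ∎
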